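# On the Complexity of Finding the Closest Zonotope in Hausdorff Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimensions in which a closest zonotope of rank at most $n$ to a given polytope can be approximated efficiently. In the plane there is a fully polynomial-time approximation scheme. In every dimension $d\ge3$ it is NP-hard to approximate the optimal Hausdorff distance within a factor $n^{c}$, for any $c<1/8$. A polynomial gap persists when the algorithm may use any constant multiple of $n$ generators. These lower bounds hold when the input is itself a zonotope, so they apply to zonotope order reduction. The proof uses a discrepancy estimate to amplify a sparse reconstruction problem from discrete tomography.

&nbsp;

Let $\mathcal Z_n(\mathbb R^d)$ be the set of Minkowski sums of $n$ segments in $\mathbb R^d$, that is, the zonotopes of rank at most $n$. If $h_P$ denotes the support function of $P$, then the Hausdorff distance is $d(P,Z)=\max_{|u|=1}|h_P(u)-h_Z(u)|$. Torres [19] posed the problem of minimizing $d_P=d(P,-)$ globally over $\mathcal Z_n(\mathbb R^d)$, for a given polytope $P$. We write
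$$\operatorname{opt}_n(P)=\min_{Z\in\mathcal Z_n(\mathbb R^d)}d(P,Z).$$
The subgradient method of [19] searches for critical points of $d_P$. We ask how close any efficient method can come to the global minimum.

In Section 2 we describe zonotopes in $\mathbb R^3$ by measures in the plane. In Section 3 we show that it is hard to find a measure with few atoms and prescribed X-rays. Section 4 turns a small error in these X-rays into a large error in Hausdorff distance, and Section 5 deduces the hardness theorem. The planar algorithm is given in Section 6.

## 1. Motivation and Previous Work

Replacing a set by a zonotope of small rank is a basic step in collision detection [10], in reachability analysis [20], and in the pruning of ReLU networks [16]. In the last two applications the input is already a zonotope, and the task is called order reduction. The usual methods are heuristic [20] or local [18, 19]. Global guarantees are available for a different problem, minimizing the total generator length of an enclosing zonotope with no bound on its rank [6, 10]. There are also worst-case bounds for approximating zonoids, obtained through discrepancy theory [15], but these do not compare with the optimum of the given instance.

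The known hardness results for Hausdorff distance [12] and zonotope containment [13] need the dimension to grow. In fixed dimension, evaluating $d_P$ takes polynomial time. The closest fixed-dimensional results we know are the following.

- Finding a polytope with fewest facets between two nested polytopes in $\mathbb R^3$ is NP-hard [4], but has a constant-factor approximation [1].
- Fitting finitely many data points exactly by a shallow ReLU network with two inputs is NP-hard [7]. That construction uses output weights of both signs, and its inapproximability comes from the difficulty of recognizing error zero.

The second mechanism is unavailable here, since $\operatorname{opt}_n(P)=0$ is easy to recognize. For planar approximation without the symmetry constraint, see [14].

Our main contribution is Theorem 5.1. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\operatorname{opt}_n(P)$ in $\mathbb R^3$ within $n^{c}$ for any $c<1/8$. Allowing $\lambda n$ generators, for any constant $\lambda$, still leaves a gap $n^{c(\lambda)}$ with $c(\lambda)>0$. In particular the least rank that meets a given tolerance has no constant-factor approximation, in contrast with [1]. Theorem 6.3 shows that three is the first dimension where this happens.

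Several ideas are borrowed. Charikar, Newman and Nikolov [2] amplified NP-hardness by a spectral discrepancy bound, for abstract set systems. Our Fourier estimate follows the averaging method of Roth [17]. The description of measures with vanishing X-rays by divisibility of polynomials is due to Hajdu and Tijdeman [11]. Encodings of hard problems and of linear systems by line sums appear in [5, 8].

## 2. Zonotopes as Measures

A *measure* will be a finitely supported real measure on $\mathbb R^2$. It is *positive* if it has no negative atom. A positive measure $\mu$ defines the zonotope
$$Z(\mu)=\sum_x \mu(x)\,[-(x,1),(x,1)]\subset\mathbb R^3 .$$
For an affine function $L(x)=\langle u,x\rangle+t$ put $\|L\|=|(u,t)|$, and for a measure $f$ put
$$\|f\|_*=\sup_{\|L\|\le1}\Big|\int|L|\,df\Big| .$$
Since $h_{Z(\mu)}(u,t)=\int|L|\,d\mu$, we have $d(Z(\mu),Z(\nu))=\|\mu-\nu\|_*$.

**Lemma 2.1.** *The number $\operatorname{opt}_n(Z(\mu))$ is the infimum of $\|\mu-\nu\|_*$ over positive measures $\nu$ with at most $n$ atoms.*

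*Proof.* Comparing the directions $u$ and $-u$ shows that moving the center of a zonotope to the origin does not increase its distance to $Z(\mu)$. After an arbitrarily small perturbation, every generator has nonzero third coordinate. The zonotope then has the form $Z(\nu)$. ∎

**Lemma 2.2.**

1. *Let $\psi:\mathbb R\to\mathbb R$ be continuous, piecewise linear and compactly supported, with slope jumps $\kappa_i$ at the points $t_i$. Then*
$$\Big|\int\psi\circ L\,df\Big|\le\tfrac12\|f\|_*\sum_i|\kappa_i|\,\|L-t_i\| .$$
2. *Let $\mu,\nu$ be positive, and let $\mu$ have $m\geq1$ atoms, all in the disc of radius $R\ge1$ about the origin. Then the total masses differ by at most $\|\mu-\nu\|_*$, and*
$$\int\operatorname{dist}(x,\operatorname{supp}\mu)\,d\nu\le16m^2R\,\|\mu-\nu\|_* .$$

*Proof.* Part 1 follows from $\psi(t)=\frac12\sum\kappa_i|t-t_i|$. For the total masses take $L=1$.

Given a unit vector $u$, let $t_1<\dots<t_p$ be the values of $\langle u,-\rangle$ on $\operatorname{supp}\mu$. The distance to this set of values is
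$$\varphi_u(t)=\sum_{i\le p}|t-t_i|-\sum_{i<p}\Big|t-\frac{t_i+t_{i+1}}2\Big|-\frac{t_p-t_1}2 .$$
The function $\varphi_u(\langle u,x\rangle)$ vanishes on $\operatorname{supp}\mu$, so its $\nu$-integral is at most $4mR\|\mu-\nu\|_*$. For uniformly random $u$ and fixed $y$, the event $|\langle u,y\rangle|<|y|/(2m)$ has probability at most $1/(2m)$. A union bound gives $\mathbb E\,\varphi_u(\langle u,x\rangle)\ge\operatorname{dist}(x,\operatorname{supp}\mu)/(4m)$. Now integrate over $x$. ∎

## 3. Sparse Tomography

Fix $r\ge2$. Define linear forms, and vectors spanning their kernels, by
$$\pi_1(x,y)=x,\quad v_1=(0,1),\qquad \pi_j(x,y)=y-(j-2)x,\quad v_j=(1,j-2)\quad(2\le j\le r).$$
In this section a *line* means a level set of some $\pi_j$, also called a $j$-line. It is *oblique* if $j\ge3$. The $j$th *X-ray* of a measure $f$ lists its masses on the $j$-lines. Let $\|f\|_X$ be the sum, over all lines, of the absolute values of these masses.

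**Definition 3.1.** Let $\lambda\ge1$ be an integer. An instance of $\mathrm{Tomo}(r,\lambda)$ consists of integers $1\le s\le N$, written in unary, and a nonzero positive rational measure $\mu_0$ on $\mathbb Z^2$. This measure has at most $N$ atoms, total mass at most $N$, and support in
$$\Omega=\{z:|\pi_jz|\le N\text{ for all }j\}.$$
The task is to distinguish two cases.

- *Yes:* some positive measure with at most $s$ atoms has the same X-rays as $\mu_0$.
- *No:* every positive measure $\nu$ on $\mathbb Z^2$ with at most $\lambda s$ atoms has $\|\nu-\mu_0\|_X\ge1/N$.

### 3.1. Two directions

The following is the familiar reduction from a partition problem to sparse transportation plans.

**Proposition 3.2.** *$\mathrm{Tomo}(2,1)$ is NP-hard.*

*Proof.* Given positive integers $a_1,\dots,a_{3m}$ in unary with sum $mB$, where $B$ is an integer, it is NP-hard to decide whether they split into $m$ groups of sum $B$ [9]. Put mass $a_i/m$ at $(i,j)$ for $1\le i\le3m$ and $1\le j\le m$. Let $s=3m$ and $N=3m^2+mB$. A splitting gives a measure with $s$ atoms and the same X-rays.

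Conversely, let $\nu$ be positive on $\mathbb Z^2$ with at most $s$ atoms and $\|\nu-\mu_0\|_X<1$. Then each line $x=i$ carries exactly one atom, and there are no others. Change the mass of that atom to $a_i$. The errors on horizontal lines are now integers whose absolute values sum to less than $1$. They therefore vanish, and we have a splitting. ∎

### 3.2. Many directions

**Proposition 3.3.** *For every $\lambda$ there is an $r$ such that $\mathrm{Tomo}(r,\lambda)$ is NP-hard.*

We use the hardness of bounded-degree dominating set [3], in its gap form: *for every $\lambda$ there is a $\Delta$ such that, given a graph of maximum degree at most $\Delta$ and an integer $\kappa$, it is NP-hard to distinguish domination number at most $\kappa$ from domination number greater than $6\lambda\kappa$.*

Let $V$ be the vertex set, $\operatorname{Nb}(a)$ the closed neighborhood of $a\in V$, and $q=\Delta+1$. We may assume $q\ge4$ and $|V|/q\le\kappa\le|V|$. Put $h=q^2(q-1)^{r-1}+q$, and fix $r\ge5$ so large that
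$$8hr^3\le q^{r-1}.\tag{1}$$
Implied constants in this subsection depend on $q$ and $r$.

Each vertex will receive a block of $q^r$ points, which is sparsely occupied exactly when the vertex is not selected. Inequality (1) will make all the connections between blocks cheap in comparison. At first the coordinates of our points will be integer linear forms in indeterminates.

**The patch.** Let $Q$ be the set of lattice points of the polygon $\sum_{j\ge3}[0,v_j]$, so that $|Q|\le r^3$. Let $S$ be the measure on $Q$ with generating polynomial $\prod_{j\ge3}(1-X^{v_j})$. We need three facts.

- (Q1) A measure on $Q$ has vanishing oblique X-rays if and only if it is a multiple of $S$. Indeed, the $j$th X-ray vanishes exactly when $1-X^{v_j}$ divides the generating Laurent polynomial. These factors are pairwise coprime, and Newton polygons add under multiplication.
- (Q2) A lattice point $e$ with $\pi_je\in\pi_jQ$ for all $j\ge3$ lies in $Q$, since the polygon is the intersection of the corresponding strips.
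- (Q3) The point $e^*=\sum_{j\ge3}v_j$ is the unique maximizer on $Q$ of either coordinate. Also $S(e^*)=\pm1$ and $S(0)=1$.

**Blocks.** Take indeterminates $\omega_1,\dots,\omega_r$. For each $a\in V$, take new indeterminates $\xi,\zeta$ and let the block $B_a$ consist of the *cells*
$$(\xi,\zeta)+\sum_jz_j\omega_jv_j,\qquad z\in\{0,\dots,q-1\}^r .$$
Two cells of a block share a $j$-line exactly when they differ only in $z_j$. Within each block define
$$F=\Big\{z:\sum_j z_j\equiv0 \bmod q\Big\},\qquad W=\{z:z_2,\dots,z_r\ne0\},\qquad G=1-q\mathbf 1_F .$$
All X-rays of $G$ vanish. Moreover $|F|=q^{r-1}$ and $h=q(|W|+1)$, so $|W|\le q^{r-1}$. We also give each $a\in V$ a point $p_a$ whose two coordinates are new indeterminates.

**Cycles.** A *cycle* $C$ is the vertex set of a closed path of alternately horizontal and vertical segments, with at most two vertices on any horizontal or vertical line. It carries alternating signs $g_C=\pm1$. We use two kinds.

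The *hub* of $a\in V$ has positive points $(\xi_i,\zeta_i)$ and negative points $(\xi_{i+1},\zeta_i)$ for $i\in\mathbb Z/h$, with new indeterminates.

To *attach* a hub to a point $p=(x,y)$ with sign $\sigma$, choose an unused hub point $p'=(x',y')$ of sign $\sigma$, and call it a *port* of $p$. Take new $\xi,\zeta$ and add a cycle, called a *link*, with
$$\text{sign }\sigma\text{ at }(x,y),(x',\zeta),(\xi,y'),\qquad\text{sign }-\sigma\text{ at }(x',y'),(x,\zeta),(\xi,y).$$
Attach the hub of $a$ to each cell $m\in W$ of $B_a$ exactly $|G(m)|$ times, with the sign of $-G(m)$. Also attach it once to each $p_b$ with $b\in\operatorname{Nb}(a)$, with sign $+$. This uses at most $h$ links for each $a$.

**Nodes and satellites.** The cells and the points of all cycles are the *nodes*. Each node is a pair of indeterminates $(\xi,\zeta)$, called its *site*, plus terms in the $\omega_j$. A site holds either one block or a single node. A cycle visits each site at most once.

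For each cycle $C$ take a new indeterminate $w_C$. Its *satellites* are the points $p+w_Ce$ with $p\in C$ and $e\in Q\setminus\{0\}$, and such a point inherits the site of $p$. Let $Y$ be the set of all nodes and satellites. Let $K_C$ be the measure with mass $g_C(p)S(e)$ at $p+w_Ce$, for $p\in C$ and $e\in Q$. It is a convolution of $g_C$ with a dilate of $S$, so all its X-rays vanish. On the nodes it equals $g_C$.

**Lemma 3.4.** *If all $r$ lines through a point $z$ meet $Y$, then $z\in Y$.*

*Proof.* Each coordinate of $z$ is the corresponding coordinate of a point of $Y$, and $\pi_3z$ involves at most one of the $w_C$. Hence $z=(\xi,\zeta)+m+w_Ce$, where $m$ involves only the $\omega_j$ and $e\in\mathbb Z^2$. Note that the value of an oblique form determines the site.

Suppose $e\ne0$. Then $\pi_je\ne0$ for all $j\ge3$ with at most one exception. For each such $j$, the $j$-line through $z$ contains a satellite $p+w_Ce'$, where $p$ is the unique point of $C$ at the site $(\xi,\zeta)$. Thus $\pi_je\in\pi_jQ$ and $\pi_j((\xi,\zeta)+m)=\pi_jp$. There are at least two such $j$, so $(\xi,\zeta)+m=p$. For an exceptional $j$ we have $\pi_je=0\in\pi_jQ$. By (Q2), $e\in Q$ and so $z\in Y$.

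Suppose $e=0$. A line through $z$ that contains a satellite also contains its node, so every line through $z$ contains a node. If the site holds a single node, two oblique lines show that $z$ is that node. If the site holds a block, then every line through $z$ contains a cell of that block. For $j=1,2$ this is because link points copy their coordinates from cells. The coefficient of $\omega_j$ in $z$ is therefore annihilated by $\pi_j$, so it equals $z_jv_j$ for some $z_j$. Applying any other $\pi_i$ gives $z_j\in\{0,\dots,q-1\}$. ∎

Now substitute integers for the indeterminates, one at a time, preserving every formal inequality $\pi_jz\ne\pi_jz'$ with $z,z'\in\pi_1Y\times\pi_2Y$. At each step each inequality excludes at most one value, so polynomially bounded integers can be found in polynomial time. The incidences between $Y$ and the lines are unchanged, and Lemma 3.4 now holds for all $z\in\mathbb R^2$.

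*Proof of Proposition 3.3.* Define a measure $\beta$ on $Y$ as follows. It is $q$ on the cells in $F\setminus W$, it is $0$ on all other cells and on all ports, and it is $-1$ on the points $p_a$. On the rest of $Y$ it is $\max|S|$.

Let $J_a$ be the sum of $G$ on $B_a$ and the measures $K_C$ for the hub and links of $a$. For $A\subset V$ put $\nu_A=\beta+\sum_{a\in A}J_a$. All these measures have the X-rays of $\beta$. By construction:

- $\nu_A$ vanishes on the ports and on the cells in $W$;
- on $B_a\setminus W$ it equals $1$ if $a\in A$, and $q\mathbf 1_F$ otherwise;
- $\nu_A(p_b)=|A\cap\operatorname{Nb}(b)|-1$;
- $\nu_A\ge0$ elsewhere, since each remaining point lies in the support of just one $K_C$.

Thus $\nu_A$ is positive when $A$ is dominating. Set $\mu_0=\nu_V$ and $s=3\kappa q^r$.

By (1), at most $q^{r-1}|V|$ points of $Y$ are not cells. If $A$ is dominating and $|A|\le\kappa$, then $\nu_A$ has at most $2q^{r-1}|V|+\kappa q^r\le s$ atoms. This is the Yes case.

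Now suppose the domination number exceeds $6\lambda\kappa$. Let $\nu$ be positive with $\|\nu-\mu_0\|_X\le\theta$. By Lemma 3.4 its mass outside $Y$ is at most $\theta$. So $f=\nu|_Y-\beta$ satisfies $\|f\|_X=O(\theta)$.

We first determine $f$ on the satellites. Fix a cycle $C$ and $p\in C$. Put $\varphi(e)=f(p+w_Ce)$ for $e\in Q\setminus\{0\}$, and choose $\varphi(0)$ to make the total mass zero. If $j\ge3$ and $\pi_je\ne0$, the $j$-line through $p+w_Ce$ meets $Y$ only in satellites of this same pair $(C,p)$. So $\varphi$ has mass $O(\theta)$ on each oblique line missing the origin, and hence also on those through the origin. By (Q1) and finite dimensionality, $\varphi=t_{C,p}S+O(\theta)$ for some real $t_{C,p}$.

If $p,p'$ are consecutive on $C$, then by (Q3) the horizontal or vertical line through $p+w_Ce^*$ and $p'+w_Ce^*$ contains no other point of $Y$. Hence $t_{C,p}+t_{C,p'}=O(\theta)$. Cycles have bounded length, so $t_{C,p}=t_Cg_C(p)+O(\theta)$ for a single number $t_C$.

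Put $f'=f-\sum_Ct_CK_C$ and $\theta'=|Y|\theta$. Then $f'$ is $O(\theta)$ at each satellite, so its restriction to the nodes has $\|\cdot\|_X=O(\theta')$. A node that is not a cell is the only node on its oblique lines, so the total variation of $f'$ on such nodes is $O(\theta')$. Different blocks share no line. Consequently the restriction of $f'$ to any one block has mass $O(\theta')$ on every line.

Let $x_a=t_C$ for the hub $C$ of $a$. On the nodes we have $\nu=\beta+f'+\sum t_Cg_C$. Adding the masses of a point and of its ports cancels the link terms. Positivity of $\nu$ therefore gives
$$\sum_{a\in\operatorname{Nb}(b)}x_a\ge1-O(\theta'),\qquad f'(m)-x_aG(m)\ge-O(\theta')\quad(m\in W\subset B_a).$$
On $B_a$ the function $f'-x_aG$ has line sums $O(\theta')$. Since $W$ is a union of complete $1$-lines of the block, this function is $O(\theta')$ on $W$. By induction on the number of zeros among $z_2,\dots,z_r$, it is $O(\theta')$ on all of $B_a$. Hence $\nu=x_a+O(\theta')$ on $B_a\setminus(W\cup F)$, a set of at least $q^r/2$ cells.

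If $\theta'$ is below a suitable constant, then $A=\{a:x_a\ge1/(2q)\}$ is dominating, and $\nu$ has at least $|A|q^r/2>\lambda s$ atoms. A sufficiently large $N$, polynomial in $|V|$, therefore gives the No case. ∎

### 3.3. Leaving the lattice

Let $w=1/(8r)$, and let $\Lambda$ be the even triangular function with support $[-w,w]$ and integral $1$. The smoothed X-rays of a measure $f$ are
$$H_jf(t)=\int\Lambda(\pi_jz-t)\,df(z).$$

**Lemma 3.5.** *In a No instance, every positive measure $\nu$ on $\mathbb R^2$ with at most $\lambda s$ atoms satisfies*
$$\sum_j\|H_j(\nu-\mu_0)\|_{L^1}\ge\frac1{(2r+1)N}.$$

*Proof.* Write $e_j=\|H_j(\nu-\mu_0)\|_{L^1}$. For every function $\varphi$ with $|\varphi|\le1$,
$$\Big|\int(\varphi*\Lambda)(\pi_jz)\,d(\nu-\mu_0)\Big|\le e_j .$$
Take $j=1,2$ and let $\varphi$ be the indicator of $\{t:\operatorname{dist}(t,\mathbb Z)\ge w\}$. This shows that the atoms of $\nu$ having a coordinate farther than $2w$ from $\mathbb Z$ have total mass at most $e_1+e_2$.

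Move each atom to a nearest lattice point, obtaining $\bar\nu$. Apart from the atoms just counted, this changes each $\pi_jz$ by at most $1/4$. Now let $\varphi$ be constant on each interval $(i-\frac12,i+\frac12)$, with value the sign of the mass of $\bar\nu-\mu_0$ on the line $\pi_j=i$. It follows that the $j$th X-ray of $\bar\nu-\mu_0$ has $\ell^1$ norm at most $e_j+2(e_1+e_2)$. Sum over $j$ and use $\|\bar\nu-\mu_0\|_X\ge1/N$. ∎

## 4. Amplifying the Error

We now place many tiny copies of $\mu_0$ in the plane. A straight line will meet more than two copies only if it is almost parallel to some $v_j$. In a Yes instance such lines see almost no error. In a No instance they collect errors from about $k$ copies, and these errors cannot cancel below order $\sqrt k$ on all lines at once.

Implied constants in this section depend only on $r$ and $\lambda$. Fix an instance of $\mathrm{Tomo}(r,\lambda)$ and an integer $k\ge k_0N^6$, where $k_0$ is a sufficiently large constant.

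### 4.1. The construction

Put
$$\ell=16N,\qquad D=k^{4r+4},\qquad\eta=\frac1{kD}.$$
An *index* is a tuple $\alpha=(\alpha_1,\dots,\alpha_r)$ with $\alpha_j=(a_j,b_j)\in\{0,\dots,k-1\}^2$. A *$j$-row* is the set of $k^2$ indices obtained by varying $\alpha_j$ alone.

**Lemma 4.1.** *In time polynomial in $k$ one can find rationals $\tau_j(a,b)$, with a common denominator $M=k^{O(1)}$ and with $|k\tau_j(a,b)-a-\eta b|\le\eta^2$, such that the centers $c_\alpha=\sum_j\tau_j(\alpha_j)v_j$ have the following properties.*

1. *If $\pi_jc_\alpha=\pi_jc_\beta$, then $\alpha$ and $\beta$ lie in one $j$-row. In particular the centers are distinct.*
2. *If three distinct centers are collinear, then their indices lie in one row.*

*Proof.* Regard the $\tau_j(a,b)$ as indeterminates. The form $\pi_j(c_\alpha-c_\beta)$ is nonzero unless $\alpha,\beta$ share a $j$-row.

For distinct $\alpha,\beta,\beta'$ put $A_i=\tau_i(\beta_i)-\tau_i(\alpha_i)$ and $B_i=\tau_i(\beta'_i)-\tau_i(\alpha_i)$. Then
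$$\det(c_\beta-c_\alpha,c_{\beta'}-c_\alpha)=\sum_{i<j}\det(v_i,v_j)(A_iB_j-A_jB_i).$$
Different summands have no monomial in common. So if this vanishes identically, then $A_iB_j=A_jB_i$ for all $i,j$. If two forms $A_i,A_j$ are nonzero, then $B_i/A_i=B_j/A_j$ is a constant $t$, because the two sides involve different variables, and $B=tA$. The coefficient of $\tau_i(\alpha_i)$ shows that $t\in\{0,1\}$, contradicting distinctness. Hence only one $A_i$ is nonzero. Then $B_j=0$ for $j\ne i$, and the indices share an $i$-row.

It remains to avoid the zeros of $k^{O(1)}$ nonzero polynomials of degree at most two. Fix the variables one at a time, keeping every polynomial nonzero. Each polynomial excludes at most two values at each step. If $M$ is a large enough power of $k$, the permitted interval contains a multiple of $1/M$ that is not excluded. ∎

Put $\gamma=M^{-2}$ and $\delta=\gamma\eta^3$. The nonzero differences and determinants above have absolute value at least $\gamma$.

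Let $u_1=(1,0)$ and $\rho_1(x,y)=y$. For $j\ge2$ let $u_j=(0,1)$ and $\rho_j(x,y)=x$. Then $(\pi_j,\rho_j)$ is the basis dual to $(u_j,v_j)$. Define
$$T_\alpha(z)=c_\alpha+\delta\Big(z+\ell\sum_jb_ju_j\Big),\qquad\mu=\sum_\alpha T_\alpha\mu_0 ,$$
where $T_\alpha\mu_0$ is the pushforward. The measure $\mu$ is supported in a disc of radius $O(1)$. Its mass and its number of atoms are at most $k^{2r+1}$.

### 4.2. The upper bound

**Proposition 4.2.** *In a Yes instance there is a positive measure $\nu$ with at most $sk^{2r}$ atoms and $\|\mu-\nu\|_*=O(N^2\delta)$. It has the same mass and first moments as $\mu$.*

*Proof.* Let $\nu_0$ be a positive measure with at most $s$ atoms and the X-rays of $\mu_0$. It is necessarily supported in $\Omega$. Put $\nu=\sum T_\alpha\nu_0$. The measure $f_0=\nu_0-\mu_0$ annihilates every function of a single $\pi_j$, and hence every affine function. This proves the last claim.

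It suffices to test $L(x)=\langle u,x\rangle+t$ with $|u|=1$. From $\langle u,z\rangle=\pi_j(z)\langle u,u_j\rangle+\rho_j(z)\langle u,v_j\rangle$ we obtain, for every $j$,
$$\Big|\int|L\circ T_\alpha|\,df_0\Big|\le2N^2\delta\,|\langle u,v_j\rangle| .\tag{2}$$
The left side is zero unless $L$ vanishes somewhere on $T_\alpha\Omega$, and in that case $|L(c_\alpha)|=O(\delta k\ell)$. If at most two indices contribute, (2) finishes the proof.

Otherwise take three contributing indices. The determinant of their centers is $O(\delta k\ell)<\gamma$, so it is zero, and they lie in one $j$-row. Comparing two of them gives $\gamma|\langle u,v_j\rangle|=O(\delta k\ell)$. Thus $|\langle u,v_j\rangle|\le k^{-2r}$, and we may sum (2) over all $k^{2r}$ indices. ∎

### 4.3. The lower bound

Let $\nu$ be any positive measure with $\|\mu-\nu\|_*\le\delta E$, where $1\le E\le k$. By Lemma 2.2 its mass is at most $2k^{2r+1}$, and the atoms farther than $\delta D/2$ from $\operatorname{supp}\mu$ have total mass $O(k^{4r+3}/D)\le1$. Assign each remaining atom to a nearest copy of $\mu_0$. This gives
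$$\nu=\nu_{\rm far}+\sum_\alpha T_\alpha\nu_\alpha ,$$
where $\nu_{\rm far}$ has mass at most $1$ and each $\nu_\alpha$ is supported in $|z|\le D$. Put $f_\alpha=\nu_\alpha-\mu_0$.

In the next three lemmas we fix a $j$-row and label its indices by $(a,b)$.

**Lemma 4.3.** *Let $\psi$ be as in Lemma 2.2, with support in $[-1/\eta,1/\eta]$ and with $\sup|\psi|+\sum|\kappa_i|=O(1)$. For $0\le\sigma\le\ell/\eta$ and $t\in\mathbb R$,*
$$\sum_{a,b}\int\psi\big(\pi_jz+\ell b-\sigma(a+\eta b)-t\big)\,df_{a,b}(z)=O(E).$$

*Proof.* All terms vanish if $|t|>2k\ell/\eta$, so assume otherwise. Along the row we have $T_{a,b}(z)=p+\tau_j(a,b)v_j+\delta(z+\ell bu_j)$ for a fixed point $p$ with $|p|=O(1)$. Define
$$L(x)=\delta^{-1}\pi_j(x-p)-\sigma k\rho_j(x-p)-t .$$
At each breakpoint $t_i$ of $\psi$ we have $\|L-t_i\|=O(1/\delta)$. So $\int\psi\circ L\,d(\nu-\mu)=O(E)$ by Lemma 2.2. The measure $\nu_{\rm far}$ contributes $O(1)$ to this integral.

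For $\alpha$ outside the row and $|z|\le D$, Lemma 4.1 gives
$$|L(T_\alpha z)|\ge\gamma/\delta-O(k\ell/\eta)>1/\eta ,$$
so these indices contribute nothing. Inside the row, $L(T_{a,b}z)$ differs from the argument in the statement by at most $\sigma(\eta^2+k\delta D)\le2\ell\eta$. Since $\psi$ is $O(1)$-Lipschitz, the resulting error is $O(\ell\eta k^{2r+1})=O(1)$. ∎

The term $\eta b$ in the construction aligns the $k$ copies having a given value of $a$ along a slightly tilted line. This lets us use the positivity of $\nu$ to keep neighboring copies from exchanging much mass.

**Lemma 4.4.** *For each $a$, we have $\sum_b\nu_{a,b}\{z:|\pi_jz|\ge N+1\}=O(E)$.*

*Proof.* Let $\psi$ be even, equal to $0$ on $[0,N]$ and on $[rD+1,\infty)$, equal to $1$ on $[N+1,rD]$, and linear in between. Fix $a_0$ and apply Lemma 4.3 with $\sigma=\ell/\eta$ and $t=-\sigma a_0$. The argument of $\psi$ becomes $\pi_jz-\sigma(a-a_0)$. Since $|\pi_jz|\le rD$, only the terms with $a=a_0$ survive. In those terms $\mu_0$ contributes zero, and $\nu_{a_0,b}$ contributes at least the mass in question. ∎

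**Lemma 4.5.** $\displaystyle\sum_{a,b}\|H_jf_{a,b}\|_{L^1}=O(Nk^{3/2}E)$.

*Proof.* Write $H_jf_{a,b}=F_{a,b}+U_{a,b}$, where $U_{a,b}$ comes from the atoms counted in Lemma 4.4. Then $F_{a,b}$ is supported in $[-N-2,N+2]\subset(-\ell/4,\ell/4)$. Put
$$F_a(t)=\sum_bF_{a,b}(t-\ell b),\qquad U_a(t)=\sum_bU_{a,b}(t-\ell b),\qquad\Phi_\sigma(t)=\sum_a(F_a+U_a)(t+\sigma a).$$
By Lemma 4.4, the $L^1$ and $L^2$ norms of each $U_a$ are $O(E)$.

Let $0\le\sigma\le2\pi\ell$. Apply Lemma 4.3 with $\psi=\Lambda$. Dropping the term $\sigma\eta b$ from the argument costs $O(\ell\eta k^{2r+2})=O(1)$, so $\sup|\Phi_\sigma|=O(E)$. Outside an interval of length $O(k\ell)$, only the $U_a$ contribute to $\Phi_\sigma$. Therefore
$$\|\Phi_\sigma\|_2^2\le O(k\ell E^2)+O(E)\sum_a\|U_a\|_1=O(k\ell E^2).\tag{3}$$

Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ onto the frequencies $|\xi|\ge1/\ell$. We have
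$$\widehat{\Phi_\sigma}(\xi)=\sum_ae^{i\sigma a\xi}\,\widehat{(F_a+U_a)}(\xi).$$
As a function of $\sigma$ this has period $2\pi/|\xi|$, and its terms are orthogonal over each period. If $|\xi|\ge1/\ell$, whole periods cover at least half of $[0,2\pi\ell]$. Averaging (3) over $\sigma$ and applying Plancherel's theorem gives
$$\sum_a\|\Pi(F_a+U_a)\|_2^2=O(k\ell E^2).\tag{4}$$

The functions $F_a$ and $F_a(\cdot+\ell/2)$ have disjoint supports. Also $|1-e^{i\xi\ell/2}|^2$ is at most $1/4$ for $|\xi|<1/\ell$, and at most $4$ everywhere. Hence
$$2\|F_a\|_2^2=\|F_a-F_a(\cdot+\ell/2)\|_2^2\le\tfrac14\|F_a\|_2^2+4\|\Pi F_a\|_2^2 .$$
It follows that $\|F_a\|_2\le2\|\Pi F_a\|_2\le2\|\Pi(F_a+U_a)\|_2+O(E)$. Together with (4), this yields
$$\sum_{a,b}\|F_{a,b}\|_2^2=\sum_a\|F_a\|_2^2=O(k\ell E^2).$$
There are $k^2$ functions $F_{a,b}$, each supported on an interval of length at most $\ell$. By Cauchy–Schwarz, $\sum\|F_{a,b}\|_1=O(\ell k^{3/2}E)$. The functions $U_{a,b}$ add only $O(kE)$. ∎

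**Proposition 4.6.** *In a No instance, every positive measure $\nu$ with at most $(\lambda s+\frac12)k^{2r}$ atoms satisfies*
$$\|\mu-\nu\|_*\ge\frac{\delta\sqrt k}{C_0N^3},$$
*where $C_0$ depends only on $r$ and $\lambda$.*

*Proof.* Let $E=\max(1,\|\mu-\nu\|_*/\delta)$. We may assume $E\le k$. Summing Lemma 4.5 over all $rk^{2r-2}$ rows gives
$$\sum_\alpha\sum_j\|H_jf_\alpha\|_{L^1}=O(Nk^{2r-1/2}E).$$
By counting atoms, at least $k^{2r}/(2\lambda s+2)$ of the measures $\nu_\alpha$ have at most $\lambda s$ atoms. By Lemma 3.5 and $s\le N$, the left side is at least a constant multiple of $k^{2r}/N^2$. Thus $E\ge\sqrt k/(C_0N^3)$. This exceeds $1$ when $k_0>C_0^2$, and then $E=\|\mu-\nu\|_*/\delta$. ∎

## 5. The Complexity of Optimizing $d_P$

**Theorem 5.1.** *Fix $d\ge3$ and an integer $\lambda\ge1$. There is a constant $c>0$ for which the following problem is NP-hard. Given a rational zonotope $P\subset\mathbb R^d$, an integer $n$ and a rational $\varepsilon>0$, distinguish between these cases:*

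- *some $Z\in\mathcal Z_n(\mathbb R^d)$ contains $P$ and has $d(P,Z)\le\varepsilon$;*
- *every $Z\in\mathcal Z_{\lambda n}(\mathbb R^d)$ has $d(P,Z)>n^c\varepsilon$.*

*For $\lambda=1$ one may take any $c<1/8$.*

*Proof.* First let $d=3$. Take $r=2$ if $\lambda=1$, and otherwise take $r$ from Proposition 3.3. Let $0<c<1/(4r)$. Given an instance of $\mathrm{Tomo}(r,\lambda)$, construct $\mu$ as in Section 4 and put
$$P=Z(\mu),\qquad n=sk^{2r}+3,\qquad\varepsilon=3C_1N^2\delta ,$$
where the integer $C_1$ bounds the constant in Proposition 4.2.

In a Yes instance, $d(P,Z(\nu))\le\varepsilon/3$ for the measure $\nu$ of that proposition. So $Z(\nu)+[-\varepsilon/3,\varepsilon/3]^3$ has rank at most $n$, contains $P$, and is within distance $\varepsilon$ of $P$.

In a No instance, note that $\lambda n\le(\lambda s+\frac12)k^{2r}$. Lemma 2.1 and Proposition 4.6 give
$$\frac{\operatorname{opt}_{\lambda n}(P)}{\varepsilon}\ge\frac{\sqrt k}{3C_0C_1N^5}.$$
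We have $n\le4Nk^{2r}$ and $2rc<1/2$. So the right side exceeds $n^c$ when $k$ is a large enough fixed power of $2N$. With this choice the reduction runs in polynomial time.

For $d>3$, place $P$ in a coordinate subspace $\mathbb R^3$. Orthogonal projection onto that subspace increases neither the rank of a zonotope nor its distance to $P$. ∎

In fixed dimension, the vertices and facets of a zonotope can be computed from its generators in polynomial time, and Hausdorff distances can be compared with a rational threshold in polynomial time. So the theorem holds for each of the usual input formats, and it applies to algorithms that output a zonotope.

**Corollary 5.2.** *Assume $\mathrm P\ne\mathrm{NP}$ and let $c<1/8$. No polynomial-time algorithm performs any of the following tasks.*

1. *Given a zonotope $P\subset\mathbb R^3$ and $n$, find $Z\in\mathcal Z_n(\mathbb R^3)$ whose distance to $P$ is at most $n^c$ times the optimum. This also holds for the problem restricted to zonotopes that enclose $P$.*
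2. *Given a zonotope $P\subset\mathbb R^3$ and $\varepsilon$, approximate within a constant factor the least rank of a zonotope within distance $\varepsilon$ of $P$.*
3. *Given $n$ and a network $u\mapsto\sum_i\max(0,\langle g_i,u\rangle)$ with three inputs, find a network of the same form with $n$ neurons whose uniform error on the unit ball is at most $n^c$ times the optimum.*

*Proof.* Part 1 is the case $\lambda=1$ of the theorem. Part 2 follows by taking $\lambda$ larger than the proposed factor.

For part 3, such a network is the support function of $\sum[0,g_i]$. Use the generators $2\mu(x)(x,1)$, for which this zonotope is $Z(\mu)+\int(x,1)\,d\mu$. The measure $\nu$ of Proposition 4.2 has the same translation vector, so the upper bound carries over. The lower bound holds for all translates. ∎

## 6. Optimizing $d_P$ in the Plane

The set $\mathcal Z_n(\mathbb R^2)$ consists of the centrally symmetric polygons with at most $2n$ vertices, including points and segments. We restrict the vertices to a finite set and then solve a path problem. A uniform grid would be too large, since $\operatorname{opt}_n(P)$ can be exponentially smaller than the diameter of $P$. We round barycentric coordinates instead.

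**Lemma 6.1.** *Let $K=-K$ be a rational polygon, and let $\varepsilon>0$ and $0<\theta\le\frac12$ be rational. In time polynomial in the input length and $1/\theta$, one can compute a finite set $\Gamma=-\Gamma$ with the following property. If $Z=-Z$ is a polygon with at most $2n$ vertices and $d(K,Z)\le\varepsilon$, then some polygon $Z'=-Z'$ with at most $2n$ vertices, all in $\Gamma$, has $d(Z,Z')\le7\theta\varepsilon$.*

*Proof.* Write a vertex of $Z$ as $z=t_1p_1+t_2p_2+t_3p_3+e$. Here the $p_i$ are vertices of $K$, the $t_i$ are convex coefficients of which $t_1$ is the largest, and $|e|\le\varepsilon$.

For $i=2,3$, replace $t_i$ by $0$ if $t_i\operatorname{diam}K\le\theta\varepsilon$. Otherwise round it down to $\lceil\log_2(1/\theta)\rceil+1$ significant binary digits. Add the lost weight to $t_1$, and round $e$ to the grid $\theta\varepsilon\mathbb Z^2$. Call the result $z'$. There are polynomially many possible results, and we let $\Gamma$ consist of these and their negatives.

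Fix a unit vector $u$ and put $\Delta(x)=h_K(u)-\langle u,x\rangle$. Since $\Delta(p_i)\ge0$ and $t_2+t_3\le2t_1$,
$$|\Delta(z')-\Delta(z)|\le\theta\sum_{i=2,3}t_i\big(\Delta(p_1)+\Delta(p_i)\big)+3\theta\varepsilon\le2\theta\sum_{i=1}^3t_i\Delta(p_i)+3\theta\varepsilon .$$
As $\sum t_i\Delta(p_i)\le\Delta(z)+\varepsilon$, we obtain
$$(1-2\theta)\Delta(z)-5\theta\varepsilon\le\Delta(z')\le(1+2\theta)\Delta(z)+5\theta\varepsilon .$$
Round antipodal vertices antipodally, and let $Z'$ be the convex hull of the results. Both bounds are nondecreasing in $\Delta(z)$, and $\min_z\Delta(z)=h_K(u)-h_Z(u)$ lies in $[-\varepsilon,\varepsilon]$. Taking minima gives $|h_{Z'}(u)-h_Z(u)|\le7\theta\varepsilon$. ∎

**Lemma 6.2.** *Given a rational polygon $P$, an integer $n\geq1$ and a finite set $\Gamma=-\Gamma\subset\mathbb Q^2$, one can minimize $d(P,Z)$ in polynomial time over polygons $Z=-Z$ with at most $2n$ vertices, all in $\Gamma$.*

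*Proof.* Points and segments can be tried directly. Call a triple $(z_-,z,z_+)$ in $\Gamma$ *admissible* if it makes a strict left turn and both $\det(z_-,z)$ and $\det(z,z_+)$ are positive. Its *cost* is the maximum of $|h_P(\pm u)-\langle u,z\rangle|$, taken over both signs and over the unit vectors $u$ between the outer normals of its two edges.

The square of the cost is rational and can be computed in polynomial time. Indeed, cutting the arc at the edge normals of $P$ and $-P$ leaves functions $|\langle u,y\rangle|$ with $y$ rational. Each is maximized at an end of its arc or at $u=\pm y/|y|$.

Fix a first edge $(z_0,z_1)$. The symmetric convex $2t$-gons with this counterclockwise edge correspond to the sequences
$$z_0,\ z_1,\ \dots,\ z_t=-z_0,\ z_{t+1}=-z_1$$
whose consecutive triples are admissible and which have $\det(z_0,z_i)>0$ for $0<i<t$. Such a sequence and its negative form a polygon that winds once around the origin and always turns left, so it is convex. Its distance to $P$ is the largest cost of these triples. We therefore need a bottleneck path of at most $\min(n,|\Gamma|)$ steps in a graph on $\Gamma^2$. Dynamic programming finds one for each first edge. ∎

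**Theorem 6.3.** *Given a rational convex polygon $P$, an integer $n\ge1$ and a rational $\theta>0$, one can compute $Z\in\mathcal Z_n(\mathbb R^2)$ with $d(P,Z)\le(1+\theta)\operatorname{opt}_n(P)$, in time polynomial in the input length and $1/\theta$.*

*Proof.* Assume $\theta\le\frac12$. If $P\in\mathcal Z_n(\mathbb R^2)$, return $P$. Otherwise let $Z$ be optimal, with center $c$, and write $\operatorname{opt}=d(P,Z)$. The center $c_0$ of the bounding box of $P$ satisfies $\|c-c_0\|_\infty\le\operatorname{opt}$.

We first show that $\log(1/\operatorname{opt})$ is bounded by a polynomial in the input length. If $P$ is not centrally symmetric, this follows from $0<d(P,2c_0-P)\le5\operatorname{opt}$.

If $P$ is centrally symmetric, it has more than $2n$ vertices. Let $g>0$ be the least distance from a vertex to the convex hull of the others. Write each vertex $z$ of $Z$ as a convex combination $\sum_pt_p(z)p$ of vertices of $P$, plus a vector of length at most $\operatorname{opt}$. For each $p$, choose a unit vector $u$ with $\langle u,p-p'\rangle\ge g$ for all other vertices $p'$. A vertex $z$ maximizing $\langle u,-\rangle$ on $Z$ has $(1-t_p(z))g\le2\operatorname{opt}$. If $\operatorname{opt}<g/4$, then $t_p(z)>1/2$, so distinct $p$ give distinct $z$. This is impossible, and hence $\operatorname{opt}\ge g/4$.

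Since also $\operatorname{opt}\le\operatorname{diam}P$, we can try polynomially many powers of two $\varepsilon$, one of which satisfies $\operatorname{opt}\le\varepsilon\le2\operatorname{opt}$. For each of them, try every $c'\in c_0+\theta\varepsilon\mathbb Z^2$ with $\|c'-c_0\|_\infty\le2\varepsilon$. Take $c'$ as the origin, apply Lemma 6.1 to $K=\operatorname{conv}(P\cup-P)$ with tolerance $2\varepsilon$, and then apply Lemma 6.2. Return the best polygon found.

For the right $\varepsilon$, some $c'$ is within $\theta\varepsilon$ of $c$. The translate of $Z$ centered at $c'$ is within $\operatorname{opt}+\theta\varepsilon\le2\varepsilon$ of $P$, and by symmetry it is within $2\varepsilon$ of $K$. By Lemma 6.1, the output has distance at most $\operatorname{opt}+15\theta\varepsilon\le(1+30\theta)\operatorname{opt}$ from $P$. Running the algorithm with $\theta/30$ in place of $\theta$ completes the proof. ∎

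**Remark 6.4.** We do not know whether the exponent $1/8$ in Theorem 5.1 is optimal, or whether the planar problem can be solved exactly in polynomial time.
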